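# Dynamic Sparse Factor Estimation for High-Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the dynamics of latent factors help in estimating a static covariance matrix. The model has a fixed number of stationary ergodic factors, row-sparse loadings, and Gaussian errors that are independent over time.

For errors with identity covariance and factors of bounded strength, we give matching upper and lower bounds on the Frobenius loss for each loading matrix, up to relabeling of the series, and we derive the exact minimax loss. (Regimes with vanishing relative loss also require root-$T$ convergence of the factors' sample covariance.) The bounds are governed by a relative entropy rate. An exhaustive-search estimator attains them without knowing the factor process. For one factor with loadings of equal size, every form of serial dependence creates a range of sample sizes in which this estimator is consistent, while no estimator that ignores time order improves on the identity matrix.

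For $N\gg T$, strength of order $\sqrt{N/T}$ and sufficiently sparse loadings, we give a polynomial-time estimator that allows any error covariance with eigenvalues bounded away from zero and infinity. Under an irreducibility condition, it recovers the covariance of the common component whenever a spectral radius built from the factor autocovariances exceeds one. This can happen arbitrarily far below the threshold for principal components. For Gaussian factors with bounded spectral density and white errors, a low-degree lower bound holds when the radius is below one and far more than $\sqrt N$ series are affected.

## 1 Introduction

Portfolio choice and risk measurement require covariance matrices whose dimension $N$ often exceeds the number of periods $T$. Factor models make this feasible, but the classical theory needs every factor to be pervasive (Fan, Liao and Mincheva, 2013). Daniele, Pohlmeier and Zagidullina (2019) relax this requirement by means of sparse loadings. Their sparse approximate factor (SAF) estimator uses the data only through the sample covariance matrix. They close by asking whether modeling the dynamics of the factors would make covariance estimation more efficient. We answer this question for a fixed number of factors, row-sparse loadings, and Gaussian errors that are independent over time.

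Much of the theory of weak factors treats serial dependence as something to be tolerated (Uematsu and Yamagata, 2023; Bai and Ng, 2023; Choi and Yuan, 2024). For sparse loadings and independent observations, Cai, Ma and Wu (2013) give minimax rates, and Barbier and Macris (2019) study sharp transitions.

A second line of work exploits the dependence. Lam and Yao (2012), Li, Wang and Yao (2017) and Qiao et al. (2025) use autocovariances. Lyu and Yuan (2025) show that temporal weighting can weaken the signal requirement of principal component analysis (PCA). Zhang and Weinberger (2022) show that memory improves rates for a binary Markov factor. For one Gaussian factor with known spectrum, the problem is close to the weighted PCA of Hong et al. (2023). These papers concern particular procedures or particular dynamics. To our knowledge, neither the best attainable loss under a general factor process nor the threshold for general lagged loadings was known.

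Our answer has three parts. The first two assume identity error covariance.

1. **With bounded strength, dynamics add information.** The recoverable series are those that maximize a relative entropy rate minus a price of $\log(N/k)$ per series, where $k$ bounds the number of affected series. One estimator attains the resulting loss without a model for the factors. Estimators that ignore time order obey the same bound with a smaller information rate, and the gap is strict unless the factors are i.i.d. Even volatility clustering without autocorrelation helps.

2. **With diverging strength, the minimax loss does not depend on the dynamics.** This holds in the regime of Assumption 3.1(c), which includes bounded loadings on $N^\beta$ series with strength of order $N^\beta$, $0<\beta<1$.

3. **With diverging strength, dynamics still help computation.** For $N\gg T$, the PCA threshold is replaced by the condition that $\sum_s\Gamma_s\otimes\Gamma_s$ has spectral radius above one, where the $\Gamma_s$ are rescaled factor autocovariances. Under the conditions of Theorem 3.6, a polynomial-time estimator succeeds above this threshold and low-degree tests fail below it.

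Several ideas are borrowed. Describing partial recovery by a set optimization parallels the decomposition of planted subgraphs in Lee et al. (2025). Our lower bound uses channel resolvability (Han and Verdú, 1993), and the least favorable loadings resemble the power allocation of Joseph and Barron (2014). The constant in part 2 is that of the sparse sequence model (Donoho et al., 1992). The polynomial-time estimator adapts non-backtracking operators (Bordenave, Lelarge and Massoulié, 2018). Bandeira et al. (2024) also use free probability to locate spectral transitions.

Section 2 presents the model and the estimators, Section 3 the results, and Section 4 two examples. Section 5 concludes. All proofs are in the Supplement.

We write $\pi_{\max}$ and $\pi_{\min}$ for extreme eigenvalues, $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a set $S$ of series, $M_S$ and $M_{SS}$ are obtained from a matrix $M$ by setting to zero the rows, or the rows and columns, outside $S$. "Whp" means with probability tending to one. Constants $C,c_0>0$ may change from line to line.

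## 2 Covariance Estimation with Dynamic Factors

### 2.1 The Model

We observe
$$x_t=\Lambda f_t+u_t,\quad t=1,\dots,T,\qquad\text{or}\qquad X=\Lambda F'+U .$$
The $N\times r$ matrix $\Lambda$ has rows $\lambda_i'$. The covariance matrix is $\Sigma=\Lambda\Lambda'+\Sigma_u$, and $\mathbf S_x=XX'/T$.

**Assumption 2.1 (Data generating process).**

(i) The process $(f_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $Ef_t=0$ and $Ef_tf_t'=I_r$. Its law does not depend on $N$, and $r$ is known.

(ii) The $u_t$ are i.i.d. $N(0,\Sigma_u)$ and independent of the factors. The eigenvalues of $\Sigma_u$ are bounded away from zero and infinity.

(iii) The set $S^*=\{i:\lambda_i\ne0\}$ has at most $k$ elements, and $k$ is known. The quantities $T$, $k$ and $N/k$ tend to infinity.

The factors need not be linear, Gaussian or mixing. They may contain their own lags, so distributed-lag loadings are included. Throughout,
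$$\ell=\log\frac Nk,\qquad \kappa=\frac{k\ell}{T},\qquad \Theta=\Lambda'\Lambda,\qquad\theta=\pi_{\max}(\Theta),\qquad A_S=\sum_{i\in S}\lambda_i\lambda_i' .$$

### 2.2 The Information Rate of a Factor Process

For an $r\times r$ matrix $A\succeq0$, let $y_t^A=A^{1/2}f_t+z_t$, where the $z_t$ are i.i.d. $N(0,I_r)$ and independent of the factors. With KL denoting relative entropy, define
$$D(A)=\lim_{n\to\infty}\frac1n\mathrm{KL}\big(y^A_1,\dots,y^A_n\,\|\,z_1,\dots,z_n\big),\qquad J(A)=\mathrm{Var}\big(E[f_0\mid y^A_t,\ t\in\mathbb Z]\big).$$
Thus $D$ measures how far the noisy factors are from white noise, and $J$ is the variance explained by the optimal smoother.

Let $D_1,J_1$ be the same quantities for i.i.d. factors with the marginal law of $f_0$. For i.i.d. Gaussian factors they are
$$D_0(A)=\tfrac12\{\operatorname{tr}A-\log\det(I+A)\},\qquad J_0(A)=A(I+A)^{-1}.$$
Lemma S.1 shows that $D_0\le D_1\le D$.

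For $c>0$, define
$$S_D(c)\in\arg\max_S\{TD(A_S)-c\,\ell\,|S|\},\qquad R_D(\Lambda,c)=\|\Theta\|_F^2-\|A_{S_D(c)}\|_F^2. \tag{1}$$
Any maximizer may be used. The number $R_D(\Lambda,c)$ is the squared Frobenius error from knowing the loadings in $S_D(c)$ exactly and setting all others to zero.

### 2.3 The Dynamic Sparse Factor Estimator

Fix $\varepsilon\in(0,1)$ and put $\delta=\varepsilon/10$. Split the sample into consecutive blocks $X_1,X_2,X_3$. The outer blocks have length $\lceil\delta T\rceil$ and sample covariances $\mathbf S_1,\mathbf S_3$. The middle block has length $n$.

Fix a dictionary of compactly supported Lipschitz functions $h_j:(\mathbb R^r)^{2m_j+1}\to\mathbb R$, $j\ge1$. For each $m$, those with $m_j=m$ must be uniformly dense in the compactly supported continuous functions. For an $N\times r$ matrix $V$, let $h_j[V]\in\mathbb R^n$ have entries $h_j(V'x_{t-m_j},\dots,V'x_{t+m_j})$ at dates whose window lies in the middle block, and zero at the other dates. A *frame* is a matrix $V$ with $V'V=I_r$.

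*Step 1 (search).* For each $S$ with $r\le|S|\le k$, let $\mathcal V(S)$ be a minimal $1/\ell$-net of the frames supported on $S$. With $Z$ standard normal, and summing over dates with a complete window, put
$$q(V,j)=\frac1{2m_j+1}\sum_t\Big(h_j[V]_t-\log Ee^{h_j(Z)}\Big).$$
Let $\hat S_1$ maximize $\max_{V\in\mathcal V(S),\,j\le\ell}q(V,j)-\ell|S|$.

*Step 2 (pilot).* Let $\hat V$ maximize $\det(V'\mathbf S_1V)$ over frames with at most $k$ nonzero rows. Call its support $\hat S_2$.

*Step 3 (screening).* Let $P_j$ project $\mathbb R^n$ on the span of $h_j[\hat V]$ and the columns of $X_2'\hat V$. Let $\hat S_3$ contain each $i\notin\hat S_2$ whose row $x_{(i)}$ of $X_2$ satisfies
$$\max_{j\le\ell}\|P_jx_{(i)}\|^2>2(1+\delta)\ell .$$

*Step 4 (refit).* Put $\hat S=\hat S_1\cup\hat S_2\cup\hat S_3$. Let $\hat\Sigma_c$ be the best rank-$r$ approximation of $(\mathbf S_3-I)_{\hat S\hat S}$. The dynamic sparse factor (DSF) estimator is
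$$\hat\Sigma_{\rm DSF}=I_N+\hat\Sigma_c .$$

The estimator uses neither $\Theta$ nor the law of the factors. Steps 1 and 2 are exhaustive searches.

### 2.4 A Polynomial-Time Estimator

Center and scale $X'X$ to obtain a $T\times T$ matrix $Y$ with $\operatorname{tr}Y=0$ and $\|Y\|_F^2=T$. A *filter* is a finite family of $r\times r$ matrices with $K_{-s}=K_s'$. It acts on $\xi\in(\mathbb R^r)^T$ by $(K\xi)_t=\sum_sK_s\xi_{t-s}$, with dates taken modulo $T$. Identify $Y$ with $Y\otimes I_r$ and $K_0$ with $I_T\otimes K_0$. Define symmetric matrices by
$$B_{-1}=0,\qquad B_0=K,\qquad B_{p+1}(Y)=K\{YB_p(Y)-K_0B_{p-1}(Y)\}. \tag{2}$$

Enumerate, by description length, all pairs $(K,p)$ with $K$ rational and $p\ge1$. For each pair in turn, take the eigenvectors of the $r^2p$ largest eigenvalues of $B_p(Y)$, reshape them as $T\times r$ matrices, and collect their columns. Stop before the number of columns exceeds
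$$d_N=\big\{\sqrt{N/T}\,/\,(1+\kappa)\big\}^{1/2}.$$
Let $P$ project on the span of the collected columns, and let $\tilde S$ index the $k$ longest rows of $XP$. The estimator $\tilde\Sigma_c$ of $\Lambda\Lambda'$ is the best rank-$r$ approximation of $(\mathbf S_x)_{\tilde S\tilde S}$. It needs polynomially many matrix products and eigendecompositions.

## 3 Large Sample Properties

**Assumption 3.1 (Strength of the factors).** One of the following holds.

(a) $\Theta\succ0$ is fixed and $\kappa\to\kappa_0\in(0,\infty)$.

(b) $\Theta\succ0$ is fixed and $\kappa\to0$.

(c) $\pi_{\min}(\Theta)\to\infty$, $\kappa=o(\pi_{\min}(\Theta))$ and $\theta=o(k\ell)$.

In cases (b) and (c), also $T^{-1}\sum_{t\le T}f_tf_t'-I_r=O_p(T^{-1/2})$.

Case (c) holds if $k$ and the eigenvalues of $\Theta$ are of order $N^\beta$, with $0<\beta<1$ and $\log N=o(T)$. We write $\bar J=J(\Theta)$ in case (b) and $\bar J=I_r$ in case (c).

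### 3.1 The Attainable Loss for a Given Loading Matrix

**Theorem 3.1 (Loss of the DSF Estimator).** *Let Assumptions 2.1 and 3.1 hold with $\Sigma_u=I_N$. For every $\varepsilon\in(0,1)$ and every sequence of loading matrices,*
$$\|\hat\Sigma_{\rm DSF}-\Sigma\|_F^2\le R_D(\Lambda,1+\varepsilon)+o_p(\theta\kappa).$$

Call an estimator *order-blind* if permuting the dates does not change it.

**Theorem 3.2 (Lower Bounds).** *Under the same assumptions, let the rows of $\Lambda$ be assigned to the series by a uniform random permutation. Let $\hat\Sigma$ be any estimator, which may use the law of the factors and the unpermuted $\Lambda$. For every $\varepsilon\in(0,1)$,*
$$\|\hat\Sigma-\Sigma\|_F^2\ge R_D(\Lambda,1-\varepsilon)-o_p(\theta\kappa).$$
*If $\hat\Sigma$ is order-blind, this holds with $D_1$ in place of $D$. If $\hat\Sigma$ is a function of $\mathbf S_x$, it holds with $D_0$.*

Changing $c$ in (1) is equivalent to rescaling $T$. So, up to an arbitrarily small fraction of the sample, the DSF estimator matches an oracle that knows everything except which series carries which loading. The bound with $D_0$ applies to the SAF estimator.

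### 3.2 The Minimax Loss and the Value of Dynamics

Define
$$\mathcal R_D(\kappa)=\max\big\{\|\Theta\|_F^2-\|A\|_F^2:\ 0\preceq A\preceq\Theta,\ D(\Theta)-D(A)\le\kappa\big\}.$$

**Theorem 3.3 (Exact Minimax Loss).** *Let Assumptions 2.1 and 3.1 hold with $\Sigma_u=I_N$. Take suprema over all $\Lambda$ with $\Lambda'\Lambda=\Theta$ and at most $k$ nonzero rows. For every $\eta>0$, all sufficiently small $\varepsilon$ and every estimator $\hat\Sigma$,*
$$\sup_\Lambda \Pr\big\{\|\hat\Sigma_{\rm DSF}-\Sigma\|_F^2>(1+\eta)\mathcal R_D(\kappa)\big\}\to0,$$
$$\sup_\Lambda \Pr\big\{\|\hat\Sigma-\Sigma\|_F^2\ge(1-\eta)\mathcal R_D(\kappa)\big\}\to1 .$$
*The second statement holds with $D_1$ for order-blind estimators and with $D_0$ for functions of $\mathbf S_x$. In cases (b) and (c),*
$$\mathcal R_D(\kappa)=(4+o(1))\,\kappa\,\pi_{\max}(\bar J^{-1}\Theta). \tag{3}$$

In case (b), the worst-case loss of any function of $\mathbf S_x$ is therefore at least $(4-o(1))\kappa(1+\theta)$. In case (c), the minimax loss is $(4+o(1))\kappa\theta$ whatever the dynamics.

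**Corollary 3.4 (Every Form of Dependence Helps).** *Suppose that the factors are not i.i.d. Then $D(\Theta)>D_1(\Theta)$ for all $\Theta\succ0$. Suppose also that $r=1$ and that the assumptions of Theorem 3.3 hold.*

*(i) In case (b), $\mathcal R_D(\kappa)/\mathcal R_{D_1}(\kappa)\to J_1(\theta)/J(\theta)<1$.*

*(ii) In case (a), let $D_1(\theta)<\kappa_0<D(\theta)$, and let $k$ randomly chosen series have loadings of size $\sqrt{\theta/k}$. Then $\|\hat\Sigma_{\rm DSF}-\Sigma\|_F=o_p(1)$ for small $\varepsilon$. Every order-blind estimator has $\|\hat\Sigma-\Sigma\|_F\ge\|I_N-\Sigma\|_F-o_p(1)$.*

The upper bound extends to an unknown sparse error covariance.

**Proposition 3.5 (Sparse Idiosyncratic Covariance).** *Let Assumptions 2.1 and 3.1(a) or (b) hold. Suppose that $\|\Sigma_u\|\le1$ and $\max_i\|\lambda_i\|^2\le\sqrt{(\log N)/T}$. Suppose that each row of $\Sigma_u$ has at most $s_N$ nonzero entries, where $s_N$ is known and $s_N^2\log N=o(k\ell)$. Then for each $\varepsilon\in(0,1)$ there is a randomized estimator, not using $\Sigma_u$ or the factor law, with*
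$$\|\hat\Sigma_c-\Lambda\Lambda'\|_F^2\le R_D(\Lambda,1+\varepsilon)+o_p(\kappa).$$

Since $\Sigma_u=I_N$ belongs to this class, Theorem 3.2 gives the matching worst-case lower bound.

### 3.3 The Threshold for Polynomial-Time Estimation

Put $\nu=(\operatorname{tr}\Sigma_u^2/T)^{1/2}$, which is of order $\sqrt{N/T}$. In place of Assumption 3.1, suppose that
$$N/T\to\infty,\qquad\Theta/\nu\to\Theta_0\succ0,\qquad\kappa=o(\nu). \tag{4}$$
If $T=N^\tau$ with $0<\tau<1$, the strength exponent is $\beta=(1-\tau)/2$. On this scale, the PCA transition occurs at $\pi_{\max}(\Theta_0)=1$ (compare Baik, Ben Arous and Péché, 2005; Onatski, 2012). Define
$$\Gamma_s=\Theta_0^{1/2}E[f_{t+s}f_t']\,\Theta_0^{1/2},\qquad\rho=\lim_{m\to\infty}\pi_{\max}\Big(\sum_{|s|\le m}\Gamma_s\otimes\Gamma_s\Big).$$
The sequence is nondecreasing and starts at $\pi_{\max}(\Theta_0)^2$. Call the dynamics *irreducible* if no proper nonzero subspace of $\mathbb R^r$ is invariant under all $\Gamma_s$. This is automatic for $r=1$.

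**Theorem 3.6 (Dynamic Threshold).** *Let Assumption 2.1 and (4) hold.*

*(i) If the dynamics are irreducible and $\rho>1$, then*
$$\|\tilde\Sigma_c-\Lambda\Lambda'\|_F=o_p(\|\Lambda\Lambda'\|_F).$$

*(ii) Let $\rho<1$ and $\Sigma_u=I_N$, and let the factors be Gaussian with bounded spectral density. Draw the loadings independently as $\lambda_i=(2\nu/k)^{1/2}b_i\Theta_0^{1/2}\gamma_i$, where $b_i$ is Bernoulli with mean $k/(2N)$ and $\gamma_i$ is uniform on $\{\pm1\}^r$. Let $d\ge2$ satisfy $d\log d=o(\min\{T,k^2/N\})$. Then, for large $N$, all polynomials $\varphi$ of degree at most $d$ satisfy*
$$|E\varphi(X)|\le C\{E\varphi(U)^2\}^{1/2}.$$

The random loadings in (ii) satisfy the sparsity and strength conditions in probability. The conclusion says that no polynomial of degree $d$ separates the data from pure noise by a diverging number of standard deviations. This is standard evidence of computational hardness (Kunisky, Wein and Bandeira, 2019). It is not a lower bound for all polynomial-time algorithms.

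## 4 Two Examples

**An autoregressive factor.** Let $f_t$ be a Gaussian AR(1) process with coefficient $a$, and put $b=(1+a^2)/(1-a^2)$. Wiener smoothing gives
$$J(\theta)=1-(1+2b\theta+\theta^2)^{-1/2},$$
and $\rho=b\,\Theta_0^2$.

Take $a=0.9$ and $\theta=1$, so that $D\approx0.319$ and $D_0=D_1\approx0.153$. With loadings of equal size, the DSF estimator becomes consistent at $T\approx3.1\,k\ell$. Order-blind estimators learn nothing until $T\approx6.5\,k\ell$. In the setting of Theorem 3.6, the critical sample size is that of PCA divided by $b\approx9.5$.

**One shock with lagged loadings.** Let $f_t=(e_t,\dots,e_{t-r+1})'$ with $e_t$ i.i.d. standard normal, and let $\Theta=\theta I_r$. Each factor by itself is white noise. Each shock is observed $r$ times, so $J(\Theta)=\frac{r\theta}{1+r\theta}I_r$. The minimax loss in case (b) is asymptotic to $4\kappa(\theta+1/r)$, against at least $4\kappa(\theta+1)$ for order-blind estimators. For $\Theta_0=\theta_0I_r$, the dynamics are irreducible and $\rho=r\theta_0^2$.

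## 5 Conclusions

Factor dynamics can make covariance estimation more efficient in two ways. For bounded strength they add information, measured by a relative entropy rate, and this information can be used without a model for the factors. For diverging strength they leave the minimax loss unchanged, but they extend the range of a polynomial-time estimator below the PCA threshold.

Our results require serially independent Gaussian errors and known $r$ and $k$, and they exclude pervasive factors. The exact loss is attained by exhaustive search. Dynamic idiosyncratic errors, and mixtures of pervasive and sparse factors, remain open.

## References

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. *J. Econometrics*.

Bai, Z. and Yin, Y. (1988). Convergence to the semicircle law. *Ann. Probab.*

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*

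Bandeira, A., Cipolloni, G., Schröder, D. and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Preprint.

Barbier, J. and Macris, N. (2019). 0–1 phase transitions in sparse spiked matrix estimation. arXiv:1911.05030.

Barron, A. (1985). The strong ergodic theorem for densities. *Ann. Probab.*

Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs. *Ann. Probab.*

Cai, T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.*

Choi, J. and Yuan, M. (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Daniele, M., Pohlmeier, W. and Zagidullina, A. (2019). Sparse approximate factor estimation for high-dimensional covariance matrices. arXiv:1906.05545.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.

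Donoho, D., Johnstone, I., Hoch, J. and Stern, A. (1992). Maximum entropy and the nearly black object. *JRSS B*.

Evans, D. and Høegh-Krohn, R. (1978). Spectral properties of positive maps on C\*-algebras. *J. London Math. Soc.*

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *JRSS B*.

Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.*

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.

Hong, D., Yang, F., Fessler, J. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.*

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*

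Joseph, A. and Barron, A. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inf. Theory*.

Kailath, T. (1969). A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Trans. Inf. Theory*.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series. *Ann. Statist.*

Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. arXiv:2503.15723.

Li, Z., Wang, Q. and Yao, J. (2017). Identifying the number of factors from singular values of a large sample auto-covariance matrix. *Ann. Statist.*

Lyu, Z. and Yuan, M. (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *J. Econometrics*.

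Qiao, X., Wang, Z., Yao, Q. and Zhang, B. (2025). Weight-calibrated estimation for factor models of high-dimensional time series. arXiv:2505.01357.

Shlyakhtenko, D. (1999). A-valued semicircular systems. *J. Funct. Anal.*

Uematsu, Y. and Yamagata, T. (2023). Estimation of sparsity-induced weak factor models. *J. Bus. Econ. Statist.*

Zhang, Y. and Weinberger, N. (2022). Mean estimation in high-dimensional binary Markov Gaussian mixture models. *NeurIPS*.

# Supplement

## S.1 Proofs

We use standard Gaussian matrix bounds (Davidson and Szarek, 2001). For a block of length $n\asymp T$ and a set $S$ of size $O(k)$ that is independent of the block's errors,
$$\|(UU'/n-\Sigma_u)_{SS}\|=O_p\big(\sqrt{k/T}+k/T\big),\qquad\|U_SF\|/n=O_p\big(\sqrt{k/T}\big). \tag{S.1}$$
By a union bound, these hold uniformly over $|S|\le k$ with $\kappa$ in place of $k/T$. In particular,
$$\max_{|S|\le k}\|U_S\|^2=O_p(T(1+\kappa)). \tag{S.2}$$

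### S.1.1 Properties of the Information Rate

**Lemma S.1.** *Let $A,B\succeq0$.*

*(i) $J$ is nondecreasing, and $J_0\preceq J_1\preceq J\preceq I$. Each function $v'J(\cdot)v$ is lower semicontinuous, and $J_1$ is continuous.*

*(ii) The limit defining $D$ exists, and*
$$D(A+B)-D(A)=\frac12\int_0^1\operatorname{tr}\{BJ(A+sB)\}\,ds .$$

*(iii) $D$ is continuous. The increment in (ii) is nondecreasing in $A$ and is at least $D_0(B)$. If it is at most $x$, then $\|B\|\le C(\sqrt x+x)$.*

**Proof.** The process $y^A$ can be simulated from $y^{A+B}$, which gives monotonicity. The chain of inequalities compares the best linear predictor from $y_0$, the best predictor from $y_0$, and the smoother. Next,
$$v'J(A)v=\sup_h\{2E[v'f_0\,h(y^A)]-Eh(y^A)^2\},$$
where $h$ ranges over bounded Lipschitz functions of finite windows. This is a supremum of continuous functions of $A$. By Bayes' formula, $E[f_0\mid y_0^A]$ is continuous in $(A,y_0^A)$. Its squares are uniformly integrable, so $J_1$ is continuous.

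Let $D_n$ be the $n$th term in the definition of $D$, and put $J_n=n^{-1}\sum_{t\le n}\mathrm{Var}(E[f_t\mid y_1,\dots,y_n])$. Observing $y^{A+sB}$ is equivalent to observing $y^A$ together with $\sqrt sB^{1/2}f_t$ in independent noise. The I-MMSE identity of Guo, Shamai and Verdú (2005) states that the derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error. Applied conditionally on $y^A$, it gives (ii) for $D_n,J_n$. Martingale convergence gives $J_n\to J$, and (ii) follows by dominated convergence. Part (iii) follows from (i), (ii) and the formula for $D_0$. ∎

By (iii), the function $S\mapsto D(A_S)$ is supermodular. Comparing $S_D(c)$ with $S^*$ in (1) gives
$$D(\Theta)-D(A_{S_D(c)})\le c\kappa. \tag{S.3}$$

**Lemma S.2.** *In cases (b) and (c), $J(A)\to\bar J$ uniformly over $0\preceq A\preceq\Theta$ with $D(\Theta)-D(A)\le c\kappa$. Moreover, uniformly in $i$,*
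$$T\lambda_i'\bar J\lambda_i\ge2c\ell\quad\text{for }i\in S_D(c),\qquad T\lambda_i'\bar J\lambda_i\le(2c+o(1))\ell\quad\text{for }i\notin S_D(c).$$

**Proof.** By Lemma S.1(iii), $\|\Theta-A\|=o(\pi_{\min}(\Theta))$. In case (b), use $J(A)\preceq J(\Theta)$ and lower semicontinuity. In case (c), use $J_0\preceq J\preceq I$. Removing or adding one series cannot increase the objective in (1). With Lemma S.1(ii) and (S.3), this gives the two inequalities. ∎

### S.1.2 Likelihood Ratios

In this subsection $\Sigma_u=I$ and $\Theta$ is fixed. Call a sequence of random $T\times r$ matrices $F$ *regular* if $\|F\|_F^2\le2rT$ and, under some coupling,
$$\|F-F^\circ\|_F^2=o_p(T),$$
where $F^\circ$ is a sample from a *limit process* satisfying Assumption 2.1(i). Uniform integrability then gives $E\|F-F^\circ\|_F^2=o(T)$. Here $D$ and $J$ refer to the limit process.

*Truncating* $F$ means replacing it by zero when $\|F\|_F^2>2rT$. For the matrices to which we apply it, this changes probabilities by $o(1)$.

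With $\tilde F$ an independent copy of $F$, the likelihood ratio of the rows $S$ of $X$ against pure noise is
$$L_S=E_{\tilde F}\exp\big(\langle X,\Lambda_S\tilde F'\rangle-\tfrac12\|\Lambda_S\tilde F'\|_F^2\big).$$

**Lemma S.3.** *Let $F$ be regular and $k=o(T)$. Then*
$$\max_{S\subseteq S^*}|\log L_S-TD(A_S)|=o_p(T).$$
*Also, $T^{-1}\mathrm{KL}(FA^{1/2}+Z\,\|\,Z)\to D(A)$ for each $A\succeq0$, where $Z$ is a standard normal $T\times r$ matrix.*

**Proof.** Let $\mathcal L_A$ be the likelihood ratio of $Y=FA^{1/2}+Z$ against $Z$. The Gibbs variational formula gives
$$2\log\mathcal L_A(Y)=\|Y\|_F^2-w_A(Y)^2,$$
$$w_A(Y)^2=\inf_Q\big\{E_Q\|Y-\tilde FA^{1/2}\|_F^2+2\,\mathrm{KL}(Q\,\|\,\mathrm{law}(F))\big\}.$$
By Minkowski's inequality, $w_A(Y)$ is 1-Lipschitz in $Y$ (compare Jiang and Zhang, 2009) and $\sqrt{2rT}$-Lipschitz in $A^{1/2}$.

Define $\mathcal L_A^\circ$ and $Y^\circ$ from $F^\circ$ and the same $Z$. The Lipschitz property in $Y$ holds for $F^\circ$ too. Barron (1985) shows that the normalized log density of a stationary ergodic process, relative to an i.i.d. measure, converges almost surely to the relative entropy rate. Hence $\log\mathcal L_A^\circ(Y^\circ)=TD(A)+o_p(T)$. By the Lipschitz property, the same holds for $\log\mathcal L_A^\circ(Y)$.

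The variable $\log(\mathcal L_A/\mathcal L_A^\circ)(Y)$ has mean $\mathrm{KL}(Y\|Y^\circ)$. By convexity this is at most $\frac12\|A\|\,E\|F-F^\circ\|_F^2=o(T)$. Its negative part has mean at most one. Thus $T^{-1}\log\mathcal L_A(Y)\to D(A)$ in probability. The convergence also holds in mean, because $|\log\mathcal L_A(Y)|\le C(T+\|Z\|_F^2)$.

Given $F$, both $\|Y\|_F$ and $w_A(Y)$ are 1-Lipschitz in $Z$, so they have Gaussian concentration. Their conditional means, divided by $\sqrt T$, therefore converge in probability for each $A$. These means are uniformly Lipschitz in $A^{1/2}$, so the convergence is uniform over $0\preceq A\preceq\Theta$. For each $\eta>0$, we conclude that whp $F$ satisfies
$$\sup_{0\preceq A\preceq\Theta}\Pr\{|\log\mathcal L_A(Y)-TD(A)|>\eta T\mid F\}\le4e^{-c_0T}. \tag{S.4}$$
Given $F$, the variable $L_S$ has the law of $\mathcal L_{A}(Y)$ with $A=A_S$. A union bound over at most $2^k=e^{o(T)}$ sets completes the proof. ∎

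**Lemma S.4.** *Let $F$ either satisfy Assumption 2.1(i) or be regular with an i.i.d. limit process. Put $\hat F=E[F\mid F\Theta^{1/2}+Z]$. Then $E\|\hat F'\hat F/T-J(\Theta)\|\to0$.*

**Proof.** We first show that $\limsup E\|\hat F\|_F^2/T\le\operatorname{tr}J(\Theta)$. Under stationarity this is immediate. In the second case, the I-MMSE identity and Lemma S.3 bound the limit superior by
$$\tfrac2s\{D(\Theta+sI)-D(\Theta)\}\le\operatorname{tr}J(\Theta+sI)$$
for every $s>0$. Here $J=J_1$ is continuous, so we may let $s\to0$.

Choose a bounded Lipschitz function $g$ of a finite window with $E\|f_0-g(y^\Theta)\|^2\le r-\operatorname{tr}J(\Theta)+\eta$. Let $\check F$ apply $g$ at each date, with zeros at the boundary. By orthogonality,
$$E\|\hat F-\check F\|_F^2=E\|F-\check F\|_F^2-E\|F\|_F^2+E\|\hat F\|_F^2\le\eta T+o(T).$$
By the ergodic theorem and the coupling, $\check F'\check F/T\to Egg'$ in mean. This limit is within $O(\sqrt\eta)$ of $J(\Theta)$. Let $\eta\to0$. ∎

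### S.1.3 Proof of Theorem 3.1

Put $S^+=S_D(1+\varepsilon)$. For large $T$,
$$(1+\varepsilon)\,n/T\ge1+3\delta. \tag{S.5}$$

*Reduction.* Condition on $F$, $X_1$ and $X_2'\hat V$. The middle-block errors of series outside $\hat S_2$ remain standard normal. A series with zero loading thus enters $\hat S_3$ with probability at most
$$\ell\Pr\{\chi^2_{r+1}>2(1+\delta)\ell\}=o(k/N).$$
Hence $|\hat S|\le4k$ whp.

The third-block errors are independent of $(\hat S,F)$. By (S.1) and Assumption 3.1,
$$\|\hat\Sigma_c-(\Lambda\Lambda')_{\hat S\hat S}\|_F^2\le8r\,\|(\mathbf S_3-\Sigma)_{\hat S\hat S}\|^2=o_p(\theta\kappa).$$
The loss outside $\hat S\times\hat S$ is
$$\|\Theta\|_F^2-\|A_{\hat S}\|_F^2\le R_D(\Lambda,1+\varepsilon)+2\theta\operatorname{tr}A_{S^+\setminus\hat S}.$$
It remains to show that
$$\operatorname{tr}A_{S^+\setminus\hat S}=o_p(\kappa). \tag{S.6}$$

*Case (a).* Work on the middle block and truncate its factors. Put $\psi(S)=nD(A_S)-\ell|S|$.

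Under pure noise, $Ee^{q(V,j)}\le1$. To see this, split the dates into residue classes modulo $2m_j+1$ and apply Jensen's inequality. For $V\in\mathcal V(S)$, Markov's inequality under the true law gives
$$\Pr\{q(V,j)>\log L_{S\cap S^*}+\ell|S\setminus S^*|+\eta T\}\le e^{-\ell|S\setminus S^*|-\eta T}. \tag{S.7}$$
The sum of these bounds over $S,V,j$ is at most
$$\ell\,(C\ell)^{rk}\,2^k(1+k/N)^Ne^{-\eta T}\to0 .$$
By Lemma S.3, the objective of Step 1 is therefore at most $\psi(S\cap S^*)+o_p(T)$, uniformly in $S$.

Conversely, take a maximizer $S$ of $\psi$. If necessary, pad it to $r$ elements, at a cost of at most $r\ell=o(T)$. Pass to a subsequence along which $A_S\to A$. By the polar decomposition, some $V\in\mathcal V(S)$ has $V'\Lambda\to A^{1/2}$. For fixed $j$, the ergodic theorem gives
$$\frac{q(V,j)}n\to_p\frac{Eh_j(y^A_{-m_j},\dots,y^A_{m_j})-\log Ee^{h_j(Z)}}{2m_j+1}.$$
By the Donsker–Varadhan formula, the supremum of the right side over $j$ is at least $D(A)$. Hence $S_0=\hat S_1\cap S^*$ satisfies $\psi(S_0)\ge\max\psi-o_p(T)$.

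Let $\Delta=D(A_{S^+})-D(A_{S^+\cap S_0})$. The optimality of $S^+$ and (S.5) give $n\Delta\ge(1+3\delta)\ell|S^+\setminus S_0|$. By supermodularity,
$$o_p(T)\ge\psi(S_0\cup S^+)-\psi(S_0)\ge\psi(S^+)-\psi(S^+\cap S_0)\ge\frac{3\delta}{1+3\delta}\,n\Delta .$$
So $\Delta=o_p(1)$, and Lemma S.1(iii) yields (S.6).

*Cases (b) and (c).* Let $F_2$ be the middle-block factors. We claim that for each $\eta>0$, whp,
$$\max_{j\le\ell}\|P_jF_2v\|^2\ge(1-\eta)\,n\,v'\bar Jv\quad\text{for all }v\in\mathbb R^r. \tag{S.8}$$
Put $\hat H=\hat V'\Lambda$. On the middle block, $\hat V'x_t=\hat Hf_t+z_t$, where the $z_t$ are standard normal and independent of $(F,X_1)$.

In case (b), the uniform version of (S.1) gives $\det(I+\hat H'\hat H)\ge\det(I+\Theta)-o_p(1)$. Since $\hat H'\hat H\preceq\Theta$, it follows that $\hat H=O\Theta^{1/2}+o_p(1)$ for an orthogonal $O$ determined by $X_1$.

Choose a compactly supported Lipschitz window function $g$ within $\eta'$ of the smoother in $L^2$. Apply it to the process $O'\hat V'x_t$. By the ergodic theorem, its sample second moment and its sample cross moment with $f_t$ are both $\bar J+O(\eta')+o_p(1)$. The functions $v'g(O'\cdot)$, over unit $v$ and orthogonal $O$, form a compact set in the uniform norm. They therefore lie within $\eta'$ of a fixed finite part of the dictionary. Since $\bar J\succ0$, taking $\eta'$ small gives (S.8).

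In case (c), let $s_j$ denote singular values. By (S.2), uniformly over the frames of Step 2,
$$s_j(V'X_1)/\sqrt{\lceil\delta T\rceil}=(1+o_p(1))\,s_j(V'\Lambda)+o_p(s_r(\Lambda)).$$
Also $s_j(V'\Lambda)\le s_j(\Lambda)$, with equality for a frame spanning $\Lambda$. Maximizing the determinant thus forces $s_r(\hat H)/s_r(\Lambda)\to_p1$. Hence $\|\hat H^{-1}\|=o_p(1)$ and $\|X_2'\hat V\hat H'^{-1}-F_2\|=o_p(\sqrt n)$. This gives (S.8).

Now let $i\in S^+\setminus\hat S_2$ and $\mu_i^2=(1-\eta)n\lambda_i'\bar J\lambda_i$. For small $\eta$, Lemma S.2 and (S.5) give $\mu_i^2\ge2(1+2\delta)\ell$. On the event (S.8), Step 3 misses $i$ with conditional probability at most $e^{-c_0\mu_i^2}$. Since $\|\lambda_i\|^2e^{-c_0\mu_i^2}\le C/T$, the conditional mean of the left side of (S.6) is at most $Ck/T=o(\kappa)$. ∎

### S.1.4 Proof of Theorem 3.2

*Restricted estimators.* Let $\hat\Sigma$ be order-blind. Draw an independent matrix $F^\circ$ whose rows are i.i.d. with the law of $f_0$. The empirical laws of the rows of $F$ and $F^\circ$ converge to the same limit in quadratic Wasserstein distance. So some permutation matrix $O=O(F,F^\circ)$ has $\|OF-F^\circ\|_F^2=o_p(T)$.

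If $\hat\Sigma$ is a function of $\mathbf S_x$, take $F^\circ$ standard normal. Some orthogonal $O$ then has
$$\|OF-F^\circ\|_F=\|(F'F)^{1/2}-(F^{\circ\prime}F^\circ)^{1/2}\|_F=o_p(\sqrt T).$$
In both cases $\hat\Sigma(X)=\hat\Sigma(XO')$, and $UO'$ is standard normal and independent of $OF$. We may therefore replace $F$ by the truncation of $OF$. This matrix is regular, and its limit process is i.i.d. with information rate $D_1$ or $D_0$.

For unrestricted estimators, we truncate $F$ in case (a) and otherwise leave it unchanged. Below, $D$ and $\bar J$ refer to the relevant limit process.

*Hidden loadings.* Index the loadings by their unpermuted labels. Put $S^-=S_D(1-\varepsilon)$ and $\mathcal H=S^*\setminus S^-$, and reveal the positions of the loadings in $S^-$. We have $\operatorname{tr}A_{\mathcal H}=O(\kappa)$, trivially in case (a) and by Lemma S.2 otherwise.

**Claim.** Fix $M$. Choose any list of $Mk$ series using $X$ and the revealed positions. The set $\mathcal B\subseteq\mathcal H$ of loadings whose positions are on the list satisfies $\operatorname{tr}A_{\mathcal B}=o_p(\kappa)$.

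*Proof of the claim in case (a).* For every $B\subseteq\mathcal H$, the optimality of $S^-$ gives
$$T\{D(A_{S^-}+A_B)-D(A_{S^-})\}\le(1-\varepsilon)\ell|B|. \tag{S.9}$$
Generate the hidden positions in stages. First divide the unrevealed series at random into cells of size $b=\lceil e^{(1-\varepsilon)\ell}\rceil$, ignoring a remainder, and condition on this division. For large $N$ there are at least $ke^{\varepsilon\ell}/4$ cells. Next draw a uniform assignment $\mathcal C$ of the hidden loadings to distinct cells. Finally place each loading uniformly within its cell.

Let $\Pr_0$ be the law in which the hidden loadings are replaced by zero. The likelihood ratio of $(X,\mathcal C)$ against $\Pr_0$ is
$$\bar L=b^{-|\mathcal H|}\sum_\omega L(\omega)/L_{S^-}.$$
Here $\omega$ runs over placements within the assigned cells, and $L(\omega)$ is the corresponding likelihood ratio against pure noise.

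Condition on the true positions and on the rows that carry loadings. If $\omega$ is correct exactly on $B$, its other loadings sit on distinct rows of pure noise. Hence $L(\omega)$ has conditional mean $L_{S^-\cup B}$. The conditional mean of $\bar L$ is thus at most
$$\sum_{B\subseteq\mathcal H}b^{-|B|}L_{S^-\cup B}/L_{S^-}\le2^ke^{o_p(T)},$$
by Lemma S.3 and (S.9). So $\bar L\le e^{\eta'T}$ whp, for every $\eta'>0$.

Let $\mathcal E$ be the event that at least $\eta k$ assigned cells meet the list. Under $\Pr_0$, the assignment is independent of the list, so
$$\Pr\nolimits_0(\mathcal E)\le2^k(4Me^{-\varepsilon\ell})^{\eta k}=e^{-(\eta\varepsilon\kappa_0+o(1))T}.$$
Taking $\eta'<\eta\varepsilon\kappa_0$ gives $\Pr(\mathcal E)\to0$. Hence $|\mathcal B|=o_p(k)$. The claim follows from (S.9) and Lemma S.1(iii).

*Proof of the claim in cases (b) and (c).* Fix $i\in\mathcal H$. Reveal all other positions, and in case (c) also reveal $F$. Let $L_i$ be the conditional likelihood ratio of the row carrying $\lambda_i$ against pure noise, given the other rows and what was revealed. By Lemma S.2, $T\|\lambda_i\|^2=O(\ell)$. We show that, uniformly in $i$,
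$$\log L_i\le\tfrac T2\lambda_i'\bar J\lambda_i+o_p(\ell). \tag{S.10}$$
In case (c), this holds because $\log L_i=\frac12\|F\lambda_i\|^2+O_p(\sqrt\ell)$.

In case (b), view the row as the value at $s=1$ of a path $\zeta_s$, equal to $sF\lambda_i$ plus a standard Brownian motion. Let $m_s$ be the conditional mean of $F\lambda_i$ given the other rows and the path up to $s$. The innovation formula of Kailath (1969) states that
$$\log L_i=\int_0^1\langle m_s,dw_s\rangle+\frac12\int_0^1\|m_s\|^2ds,$$
where $w$ is a Brownian motion. The first term has variance $O(\ell)$. The process $m_s$ is a martingale with $m_1=\hat F\lambda_i$. By Jensen's inequality and Lemma S.4,
$$E\big(\|m_s\|^2-T\lambda_i'\bar J\lambda_i\big)_+\le T\|\lambda_i\|^2\,E\|\hat F'\hat F/T-\bar J\|=o(\ell).$$
This proves (S.10).

If $\lambda_i$ is replaced by zero, its position is conditionally uniform over at least $N-k$ series, independently of the data. By a change of measure,
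$$\Pr(i\in\mathcal B)\le\Pr\{\log L_i>(1-\varepsilon/2)\ell\}+e^{(1-\varepsilon/2)\ell}\frac{Mk}{N-k}.$$
This tends to zero uniformly in $i$, by (S.10) and Lemma S.2. Thus $E\operatorname{tr}A_{\mathcal B}=o(\kappa)$, which proves the claim.

*From lists to loss.* We may assume that $\hat\Sigma$ is symmetric. With all rows in their permuted positions, put
$$\hat\Delta=\hat\Sigma-I-\Lambda_{S^-}\Lambda_{S^-}',\qquad\Delta=\Lambda_{\mathcal H}\Lambda'+\Lambda_{S^-}\Lambda_{\mathcal H}'.$$
Then $\hat\Sigma-\Sigma=\hat\Delta-\Delta$ and $\|\Delta\|_F^2=R_D(\Lambda,1-\varepsilon)$.

List the $Mk$ longest rows of $\hat\Delta$. Every other row has length at most $\|\hat\Delta\|_F/\sqrt{Mk}$. By Cauchy–Schwarz,
$$|\langle\hat\Delta,\Delta\rangle|\le2\sqrt\theta\,\|\hat\Delta\|_F\big\{(\operatorname{tr}A_{\mathcal B})^{1/2}+(\operatorname{tr}A_{\mathcal H}/M)^{1/2}\big\}.$$
Minimizing over the value of $\|\hat\Delta\|_F$ and using the claim gives
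$$\|\hat\Delta-\Delta\|_F^2\ge\|\Delta\|_F^2-C\theta\kappa/M-o_p(\theta\kappa).$$
Let $M\to\infty$. ∎

### S.1.5 Proofs of Theorem 3.3 and Corollary 3.4

*Formula (3).* Put $\Delta=\Theta-A$. By Lemmas S.1 and S.2, every $\Delta\succeq0$ with $\operatorname{tr}\bar J\Delta\le2\kappa$ is feasible for large $N$. Every feasible $\Delta$ has $\operatorname{tr}\bar J\Delta\le(2+o(1))\kappa$. The objective equals $(2+o(1))\operatorname{tr}\Theta\Delta$. Maximizing over $\Delta$ gives (3).

In case (a), $\mathcal R_D$ is positive and continuous on $(0,\infty)$. Right continuity follows from compactness. Left continuity holds because moving $A$ toward $\Theta$ strictly increases $D(A)$. In all cases, then, $\mathcal R_D(\kappa)\asymp\theta\kappa$, and a small relative change in $\kappa$ causes a small relative change in $\mathcal R_D$.

*Upper bound.* By (S.3), $R_D(\Lambda,1+\varepsilon)\le\mathcal R_D((1+\varepsilon)\kappa)$. Theorem 3.1 holds along every sequence of loading matrices, and hence uniformly.

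*Lower bound.* Let $A$ attain $\mathcal R_D((1-3\varepsilon)\kappa)$, with $\varepsilon$ small. Join $A$ to $\Theta$ by at most $r$ segments with positive semidefinite rank-one directions. Cut each segment into pieces over which $TD$ increases by $(1-2\varepsilon)\ell$, except for a shorter last piece. For large $k$ there are at most $k-r$ pieces. Write them in order as $\lambda_i\lambda_i'$. Let the nonzero rows of $\Lambda$ be these $\lambda_i'$ and the rows of $A^{1/2}$.

Suppose that $S_D(1-\varepsilon)$ contains a piece, and consider the last such piece. By Lemma S.1(iii), removing it lowers $TD$ by at most $(1-2\varepsilon)\ell$, which is less than its price. This is a contradiction. Hence $A_{S_D(1-\varepsilon)}\preceq A$ and
$$R_D(\Lambda,1-\varepsilon)\ge\mathcal R_D((1-3\varepsilon)\kappa).$$
Now apply Theorem 3.2. The same construction works for $D_1$ and $D_0$. ∎

*Proof of Corollary 3.4.* Suppose that $J(A)=J_1(A)$ for some $A\succ0$. Then $E[f_t\mid y_1,\dots,y_n]=E[f_t\mid y_t]$. Tweedie's formula for the joint density $p$ is
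$$\nabla_{y_t}\log p(y_1,\dots,y_n)=A^{1/2}E[f_t\mid y_1,\dots,y_n]-y_t .$$
So $p$ is the product of its marginals. Dividing characteristic functions by that of the noise shows that the factors are i.i.d.

For dependent factors, $J(A)-J_1(A)$ is therefore nonzero and positive semidefinite at every $A\succ0$. Lemma S.1(ii) gives $D(\Theta)>D_1(\Theta)$, and (3) gives part (i).

In part (ii), a subset of $S^*$ of size $sk$ has objective $T\{D(s\theta)-cs\kappa\}$, which is convex in $s$. For small $\varepsilon$ and large $N$, it follows that $S_D(1+\varepsilon)=S^*$ and $S_{D_1}(1-\varepsilon)=\emptyset$. Apply Theorems 3.1 and 3.2. ∎

### S.1.6 Proof of Proposition 3.5

Set aside the first $\lceil\delta T\rceil$ dates of the middle block. Inequality (S.5) remains true. Whp, the sample covariance of these dates is entrywise within $C_\delta\sqrt{(\log N)/T}$ of $\Sigma_u$. Soft thresholding at this level gives
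$$\|\hat\Sigma_u-\Sigma_u\|\le\zeta:=2C_\delta s_N\sqrt{(\log N)/T}=o(\sqrt\kappa).$$
On this event, add independent $N(0,(1+\zeta)I-\hat\Sigma_u)$ vectors to the remaining observations and run Steps 1–4. Given $F$ and the data set aside, the errors are i.i.d. $N(0,\Omega)$ with $I\preceq\Omega\preceq(1+2\zeta)I$. We check each use of the error law in Section S.1.3.

*Pilot, refit and ergodic averages.* Bounds (S.1) and (S.2) hold for $\Omega$, and the bias $\|\Omega-I\|$ is $o(\sqrt\kappa)$. For the frames used in the ergodic averages, $V'u_t=(I+o(1))z_t$, with $z_t$ standard normal and independent of the factors. The averaged functions are Lipschitz, so their limits are unchanged.

*Search.* Each event in (S.4) and (S.7) involves the errors only through a fixed projection of rank at most $2r$. The likelihood ratio of these projected errors against standard normal ones has $p$th moment $e^{o(T)}$ for each fixed $p$. By Hölder's inequality, a probability bound $e^{-x}$ becomes $e^{-(1-1/p)x+o(T)}$. All exponents used are $O(T)$, so both union bounds remain valid for large $p$.

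*Screening.* For $i\notin\hat S_2$, write $u_{it}=\alpha_i'\hat V'u_t+e_{it}$. Here $e_{it}$ is independent of $\hat V'u_t$ and has variance at most $1+2\zeta$. Since $\hat V$ vanishes outside $\hat S_2$, we have $\sum_i\|\alpha_i\|^2\le4r\zeta^2$. The first term therefore changes $\|P_jx_{(i)}\|$ by at most $d_i$, where $\sum_id_i^2=o_p(k\ell)$.

Fix a small $\gamma>0$. Only $o_p(k)$ series have $d_i>\gamma\sqrt\ell$. The series in $S^+$ with $d_i>\gamma\mu_i$ have $\sum\|\lambda_i\|^2=o_p(\kappa)$. For the remaining series, the earlier tail bounds hold with slightly changed constants. Thus $|\hat S|\le4k$ whp, and (S.6) holds. ∎

### S.1.7 Proof of Theorem 3.6

Let $\Phi_m(Q)=\sum_{|s|\le m}\Gamma_sQ\Gamma_s'$. This map is self-adjoint for the Frobenius inner product and completely positive. By the Perron–Frobenius theorem for positive maps (Evans and Høegh-Krohn, 1978), its spectral radius $\rho_m$ is an eigenvalue with an eigenvector $Q\succeq0$. Since $\operatorname{tr}(Q\Gamma_sQ\Gamma_s')\ge0$, the radius can only grow when the weight of a pair of lags $\pm s$ is increased. In particular, $\rho_m\uparrow\rho$.

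Let $G=F\Theta_0^{1/2}$, with rows $g_t'$, and put $\Pi=GG'/T$.

**Part (i).** Fix $m$ so that $\rho_m>1$ and the $\Gamma_s$ with $|s|\le m$ span the same linear space as all the $\Gamma_s$. Write $\Phi=\Phi_m$ and normalize $\|Q\|_F=1$. Since $\Gamma_sQ\Gamma_s'\preceq\rho_mQ$, the range of $Q$ is invariant. Irreducibility gives $Q\succ0$.

*Reduction to a Wigner matrix.* We show that, in spectral norm,
$$Y=\Pi+W+o_p(1), \tag{S.11}$$
where $W$ is a GOE matrix with limiting spectrum $[-2,2]$, independent of $F$.

Let $Z$ be an $N'\times T$ standard normal matrix with $N'/T\to\infty$. The matrix $(Z'Z-N'I)/\sqrt{N'T}$ is orthogonally invariant. Its spectral distribution tends to the semicircle law (Bai and Yin, 1988), and its norm is at most $2+o_p(1)$ by the Gaussian singular value bounds. Its ordered eigenvalues are therefore uniformly close to those of a GOE matrix. Using the same eigenvectors couples the two within $o_p(1)$.

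For general $\Sigma_u$, write $U'U=\sum_i\sigma_iz_iz_i'$, with ordered eigenvalues $\sigma_i$ and standard normal $z_i\in\mathbb R^T$. Split the indices into $b$ consecutive groups of nearly equal size, and replace each $\sigma_i$ by its group mean. The squared changes sum to $O(N/b)$. By Bernstein's inequality and a net, this changes $U'U$ by $O_p(\sqrt{NT/b}+T)$. Couple each group as above, add the independent GOE matrices, and let $b\to\infty$ slowly. This gives
$$\{U'U-(\operatorname{tr}\Sigma_u)I\}/(T\nu)=W+o_p(1).$$
The cross term $F\Lambda'U$ has norm $O_p(T\sqrt\nu)$, and $F\Theta F'/(T\nu)=\Pi+o_p(1)$. Finally, $\Pi+W$ has normalized trace tending to zero and normalized squared Frobenius norm tending to one. This proves (S.11).

*The noise.* Take $K_s=\Gamma_s$ for $|s|\le m$, and condition on $F$. We use the strong asymptotic freeness theorem of Fan, Sun and Wang (2021). For a fixed polynomial in $W$ and bounded deterministic matrices, it bounds the norm by $o_p(1)$ plus the norm of the same polynomial with $W$ replaced by a semicircular element $\mathsf s$ that is free from the $T\times T$ matrices.

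One may take $\mathsf s=\mathsf a+\mathsf a^*$, where $\mathsf a^*M\mathsf a=T^{-1}\operatorname{tr}M$ for all $T\times T$ matrices $M$ (Shlyakhtenko, 1999). For $T>2m$ and any $r\times r$ matrix $A$, it follows that
$$\mathsf a^*K\mathsf a=K_0,\qquad\mathsf a^*KAK\mathsf a=\Phi(A).$$
The first identity and induction in (2) give
$$B_p(\mathsf s)=\sum_{j=0}^p(K\mathsf a)^jK(\mathsf a^*K)^{p-j}.$$
The second gives $\|(K\mathsf a)^j\|^2=\|\Phi^j(I)\|\le\sqrt r\,\rho_m^j$.

For $p\ge1$, every term of the sum begins with $K\mathsf a$ or ends with $\mathsf a^*K$. Also $\|\Pi K\mathsf a\|^2=O(1/T)$, because $\Pi$ has bounded rank and norm. Apply the freeness theorem to each of the $r^2$ blocks. For fixed $p\ge1$, we obtain
$$\|B_p(W)\|\le b_p:=C(p+1)\rho_m^{p/2}\quad\text{whp},\qquad\|\Pi B_p(W)\Pi\|=o_p(1), \tag{S.12}$$
with $C$ independent of $p$.

*The signal.* Define $\iota:\mathbb R^{r\times r}\to(\mathbb R^r)^T$ by $(\iota A)_t=Ag_t/\sqrt T$. Then $\iota\iota^*=\Pi$. By the ergodic theorem, $\iota^*K\iota\to\Phi$, and $\iota^*\iota$ has an invertible limit. By (S.12), $\iota^*B_j(W)\iota\to_p0$ for $j\ge1$.

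Recursion (2) has generating function
$$\sum_pz^pB_p(Y)=(I-zKY+z^2KK_0)^{-1}K .$$
The resolvent identity therefore gives
$$B_p(W+\Pi)=B_p(W)+\sum_{j=0}^{p-1}B_j(W)\,\iota\iota^*\,B_{p-1-j}(W+\Pi).$$
The sum has rank at most $r^2p$. By induction, $\iota^*B_p(W+\Pi)\iota\to_p\Phi^{p+1}$.

For a unit vector $v$, put $\xi_v=\iota(vv')$, so that $\|\xi_v\|^2\le\|\Theta_0\|+o_p(1)$. For odd $p$, uniformly in $v$,
$$\langle\xi_v,B_p(W+\Pi)\xi_v\rangle\ge\rho_m^{p+1}\pi_{\min}(Q)^2-o_p(1).$$
This grows faster in $p$ than $b_p$, since $\rho_m>1$.

Fix a large odd $p$. Then fix a rational filter so close to $K$ that the matrix $B$ computed from it and from $Y$ is whp within 1 of $B_p(W+\Pi)$. This pair is used by the estimator for large $N$, because $d_N\to\infty$. Whp, $\|B\|$ is bounded by a constant, all but the $r^2p$ largest eigenvalues of $B$ are at most $b_p+1$, and
$$\langle\xi_v,B\xi_v\rangle\ge(b_p+1)\|\xi_v\|^2+1\quad\text{for all unit }v .$$
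So every $\xi_v$ has a projection of length at least $c_0$ on the leading eigenspace. That eigenspace lies in $\operatorname{range}(P)\otimes\mathbb R^r$. Hence, whp,
$$F'PF\succeq c_0T\,I_r. \tag{S.13}$$

*Selection and refit.* The definition of $\tilde S$ gives $\|X_{S^*\setminus\tilde S}P\|_F\le\|U_{\tilde S\setminus S^*}P\|_F$. Since $P$ has rank at most $d_N$, (S.2) implies
$$\|\Lambda_{S^*\setminus\tilde S}F'P\|_F^2=O_p\big(d_NT(1+\kappa)\big)=o_p(T\nu).$$
By (S.13), $\operatorname{tr}A_{S^*\setminus\tilde S}=o_p(\nu)$. By (S.2) and the ergodic theorem, $\|(\mathbf S_x-\Lambda\Lambda')_{\tilde S\tilde S}\|=o_p(\nu)$. Together these give $\|\tilde\Sigma_c-\Lambda\Lambda'\|_F=o_p(\nu)$, while $\|\Lambda\Lambda'\|_F\asymp\nu$.

**Part (ii).** Let tildes denote independent copies. For a signal in additive standard Gaussian noise, Kunisky, Wein and Bandeira (2019) show that
$$\sup_{\deg\varphi\le d}\frac{(E\varphi(X))^2}{E\varphi(U)^2}=\sum_{j\le d}\frac{E\chi^j}{j!},\qquad\chi=\langle\Lambda F',\tilde\Lambda\tilde F'\rangle. \tag{S.14}$$
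With $a=k^2/(4N)$, we have $\chi=\langle R_1,R_2\rangle$ for the independent matrices
$$R_1=a^{-1/2}\sum_ib_i\tilde b_i\gamma_i\tilde\gamma_i',\qquad R_2=T^{-1/2}\sum_tg_t\tilde g_t' .$$
Fix $\eta>0$ with $(1+\eta)(1+2\eta)\rho<1$. Using $\cosh x-1\le\frac12x^2\cosh x$, we get
$$Ee^{\langle R_1,A\rangle}\le e^{(1+\eta)\|A\|_F^2/2}\qquad\text{for }\|A\|_F\le c_0\sqrt a .$$

The variable $\langle R_2,A\rangle$ is a bilinear form $z'M\tilde z$ in independent standard normal vectors. The bounded spectral density gives $\|M\|\le C\|A\|_F/\sqrt T$. Also,
$$\|M\|_F^2=\sum_{|s|<T}(1-|s|/T)\operatorname{tr}(A'\Gamma_sA\Gamma_s')\le\rho\|A\|_F^2 .$$
Hence
$$Ee^{\langle R_2,A\rangle}=\det(I-MM')^{-1/2}\le e^{(1+\eta)\rho\|A\|_F^2/2}\qquad\text{for }\|A\|_F\le c_0\sqrt T .$$
Chernoff's bound and a fixed net of directions give
$$\Pr(\|R_2\|_F>x)\le C\exp\Big\{-\frac{x^2}{2(1+2\eta)\rho}\Big\}\qquad\text{for }x\le x_0:=c_0\sqrt{\min(a,T)}. \tag{S.15}$$

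Split (S.14) according to whether $\|R_2\|_F\le x_0$. Given $R_2$, the variable $\chi$ is symmetric. The first part is therefore at most
$$E\big[e^{(1+\eta)\|R_2\|_F^2/2};\ \|R_2\|_F\le x_0\big],$$
which is bounded by (S.15) and the choice of $\eta$.

Both $R_1$ and $R_2$ are uniformly subexponential, so $(E\chi^{2j})^{1/2}\le(Cj)^{2j}$. By Cauchy–Schwarz and (S.15), the second part is at most $C(d+1)(Cd)^{2d}e^{-c_0x_0^2}$. This tends to zero, because $d\log d=o(x_0^2)$. ∎
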